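\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem*{nota}{Notations}
\newtheorem*{assump}{Assumptions}
\newtheorem*{com}{Comments on the assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}

\title{Short proofs for the Bernstein estimator of the random effects density in a fractional diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: This note gives short proofs of the two theorems of Chebli, Fathallah and Slaoui on the Bernstein estimator of the random effects density in a fractional diffusion model. The first theorem states asymptotic normality at a fixed horizon. We normalize the estimator by the exact $L^2$ norm of its kernel, after which a single argument covers the interior and the boundary of $[0,1]$. No local limit theorem and no expansion of the density are invoked. The second theorem bounds the expected uniform error. We deduce it from three elementary inequalities, without comparing the estimator with its version based on the true random effects. Both theorems are obtained in full, and the second with smaller variance and remainder terms.

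\medskip
\noindent\textbf{Keywords}: Random effects; Fractional Brownian motion; Bernstein polynomials; Asymptotic normality; Uniform risk.

\section{Introduction}

Stochastic differential equations (SDEs) with random effects describe populations whose members obey the same dynamics with individual parameters. When the noise has long memory, a natural driving process is the fractional Brownian motion (fBm) of index $H\in(\frac12,1)$, that is, the centered Gaussian process with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.

The density of the random effects is usually estimated in two stages: each effect is estimated from its own trajectory, and these estimates are then smoothed. We refer to Comte et al.\ \cite{CGS} for Brownian noise and to El Omari et al.\ \cite{EEF} for fractional noise. For compactly supported densities, the smoothing can be done with the Bernstein estimator of Vitale \cite{V}. Its asymptotic normality for directly observed data was studied by Stadtm\"uller \cite{S}, Babu et al.\ \cite{BCC} and Ouimet \cite{O}.

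Chebli, Fathallah and Slaoui \cite{CFS} combined this estimator with maximum likelihood estimation in a fractional SDE. Their paper contains two theorems, a central limit theorem and a uniform risk bound, and our aim is to prove both more simply.

The proof of the central limit theorem in \cite{CFS} follows the scheme of \cite{BCC}, which is also that of \cite{O} and is the simplest we know. With $p_k$ denoting the binomial weights, it expands the probability of each cell, controls the remainder $\sum_k|k/m-x|p_k^2$ through $\sum_kp_k^3$, and imports a local limit estimate for $\sum_kp_k^2$. The Lindeberg condition is then checked twice, in the interior and at the boundary. Here we divide the squared kernel by its integral $A$. This gives a probability density whose second moment about $x$ is at most $1/(4A)$, and the limiting variance follows at once. The same normalization bounds the summands by $\sqrt{m/n}$ for every $x$. The position of $x$ matters only for the size of $A$, which we compute from one explicit integral.

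The proof of the risk bound in \cite{CFS} compares the estimated and the true effects one by one, and uses union bounds, integrated tail estimates and three Taylor expansions. Here we compare only the probabilities of the cells, and each of the three terms takes one inequality. This also bypasses a step of the original proof that is not valid (see Remark \ref{gap}).

Several ingredients are borrowed. Treating a squared kernel as an approximate identity goes back to Parzen \cite{P} for convolution kernels. Our kernel is that of the Kantorovich operator, whose moments and representation by a binomial plus a uniform variable are classical; see \cite{AG,ACL}, and \cite{AAS,F} for statistical uses. The integral formula for $\sum_kp_k^2$ appears in Gavrea and Ivan \cite{GI}. Placing the first-stage error in the bias is done in \cite[Proposition 3.2]{EEF} and, through cell probabilities, in \cite[Proposition 2.1]{F}, in both cases for the integrated squared risk. All the facts about the kernel that we need are proved below.

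The note has the following plan. Section \ref{model} sets out the model and the hypotheses. Section \ref{results} describes the kernel and the estimated effects, and then states the two theorems. Section \ref{conc} contains closing comments. The proofs are gathered in Section \ref{proofs}, and the Appendix recalls the martingale on which the definition of the estimator rests.

\section{Model, notations and assumptions}\label{model}

The data are the trajectories on $[0,T]$ of the solutions of
\begin{equation}\label{sde}
dX^j_t=\big(a(X^j_t)+\phi_j b(t)\big)\,dt+\sigma(t)\,dW^{H,j}_t,\qquad X^j_0=x_0,\qquad j=1,\ldots,n.
\end{equation}
The functions $a$, $b$ and $\sigma>0$ are known, and the $W^{H,j}$ are independent fBms of index $H\in(\frac12,1)$. The effects $\phi_j$ are i.i.d.\ and independent of the fBms. Their density $f$ is supported on $[0,1]$, and $F$ is their distribution function.

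\begin{nota}\ \\
We write $\|h\|=\sup_{[0,1]}|h|$ and $\psi(x)=(4\pi x(1-x))^{-1/2}$. For $0<s<t$, put
\[
k_H(t,s)=\frac{s^{\frac12-H}(t-s)^{\frac12-H}}{2H\,\Gamma(\frac32-H)\Gamma(H+\frac12)},\qquad
\lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.
\]
Euler's beta integral gives
\begin{equation}\label{w}
w^H_t:=\int_0^tk_H(t,s)\,ds=\lambda_H^{-1}t^{2-2H}.
\end{equation}
As in \cite{CFS}, $J_1^j$ and $J_2$ are the derivatives with respect to $w^H$ defined by
\begin{equation}\label{J}
\int_0^tJ^j_1\,dw^H=\int_0^tk_H(t,s)\frac{a(X^j_s)}{\sigma(s)}\,ds,\qquad
\int_0^tJ_2\,dw^H=\int_0^tk_H(t,s)\frac{b(s)}{\sigma(s)}\,ds.
\end{equation}
Their existence, with $J_1^j\in L^2([0,T],dw^H)$ a.s., is part of the model. Finally, let
\[
Z^j_t=\int_0^t\frac{k_H(t,s)}{\sigma(s)}\,dX^j_s,\qquad M^{H,j}_t=\int_0^tk_H(t,s)\,dW^{H,j}_s .
\]
\end{nota}

\begin{assump}\ 
\begin{enumerate}
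\item[$(A1)$] $0<\int_0^TJ_2^2\,dw^H<\infty$. We then set $\tau=\big(\int_0^TJ_2^2\,dw^H\big)^{-1/2}$.
\item[$(A3)$] The restriction of $f$ to $[0,1]$ is of class $C^2$.
\end{enumerate}
\end{assump}

\begin{com}\ 
\begin{itemize}
\item The labels are those of \cite{CFS}. Positivity in $(A1)$ is implicit there, since this integral is the denominator of the estimator of $\phi_j$.
\item Two further hypotheses appear in \cite{CFS}. Their $(A2)$, which says that $\tau\to0$ as $T\to\infty$, is not needed. Their $(A4)$, which says that the estimated effects have a positive density continuous at $x$, always holds by Proposition \ref{mle}.
\end{itemize}
\end{com}

\section{Hybrid estimation of the density}\label{results}

We first record what is needed about each of the two stages, and then state the theorems.

\subsection{The Bernstein kernel}

For $m\ge1$, $x\in[0,1]$ and $0\le k\le m-1$, let
\[
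p_k=\binom{m-1}{k}x^k(1-x)^{m-1-k},\qquad \mathcal B_k=\Big(\frac km,\frac{k+1}m\Big].
\]
The kernel and its squared $L^2$ norm are
\begin{equation}\label{q}
q(y)=m\sum_{k=0}^{m-1}p_k\mathbf 1_{\mathcal B_k}(y),\qquad A=\int_0^1q(y)^2\,dy=m\sum_{k=0}^{m-1}p_k^2 .
\end{equation}
The dependence of $p_k$, $q$ and $A$ on $(m,x)$ is left implicit. The function $q$ is a probability density, and \eqref{q} shows that
\begin{equation}\label{triv}
0\le q\le\sqrt{mA}\le m .
\end{equation}

\begin{prop}\label{ker}\ 
\begin{enumerate}
\item For $m\ge2$ and $x\in[0,1]$,
\begin{equation}\label{mom}
\Big|\int_0^1(y-x)\,q(y)\,dy\Big|\le\frac1{2m},\qquad \int_0^1(y-x)^2q(y)\,dy\le\frac1{4m}.
\end{equation}
\item If $x\in\{0,1\}$, then $A=m$. If $x\in(0,1)$, then $m^{-1/2}A\to\psi(x)$ as $m\to\infty$. In both cases $A\to\infty$.
\end{enumerate}
\end{prop}

\subsection{The MLE of the random effects and its law}

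The maximum likelihood estimator (MLE) of $\phi_j$ used in \cite{CFS} is
\begin{equation}\label{phihat}
\hat\phi_{j,T}=\tau^2\Big(\int_0^TJ_2\,dZ^j-\int_0^TJ_1^jJ_2\,dw^H\Big).
\end{equation}

\begin{prop}\label{mle}
Suppose that $(A1)$ holds.
\begin{enumerate}
\item We have $\hat\phi_{j,T}=\phi_j+\varepsilon_j$, where the $\varepsilon_j$ are i.i.d.\ $\mathcal N(0,\tau^2)$ and independent of the effects. The $\hat\phi_{j,T}$ are thus i.i.d., with a density $g$ that is positive, bounded and continuous on $\R$.
\item If $b/\sigma\ge C>0$ on $[0,T]$, then $\tau^2\le\dfrac{\lambda_H}{C^2T^{2-2H}}$.
\end{enumerate}
\end{prop}

\subsection{The density estimator: asymptotic normality and uniform risk}

Let $\hat\pi_k$ be the proportion of $\hat\phi_{1,T},\ldots,\hat\phi_{n,T}$ that fall in $\mathcal B_k$. The estimator of \cite{CFS} is
\begin{equation}\label{est}
\hat f_{m,n}(x)=m\sum_{k=0}^{m-1}\hat\pi_k\,p_k=\frac1n\sum_{j=1}^nq(\hat\phi_{j,T}).
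\end{equation}
The first result is \cite[Theorem 1]{CFS}, under $(A1)$ alone.

\begin{theor}\label{clt}
Suppose that $(A1)$ holds. Fix $T$ and let $m,n\to\infty$ with $m/n\to0$.
\begin{enumerate}
\item If $x\in(0,1)$, then
\[
n^{\frac12}m^{-\frac14}\big[\hat f_{m,n}(x)-\E\hat f_{m,n}(x)\big]\law\mathcal N\big(0,g(x)\psi(x)\big).
\]
\item If $x\in\{0,1\}$, then
\[
n^{\frac12}m^{-\frac12}\big[\hat f_{m,n}(x)-\E\hat f_{m,n}(x)\big]\law\mathcal N\big(0,g(x)\big).
\]
\end{enumerate}
\end{theor}

\begin{rem}
The proof works for any i.i.d.\ sample whose density is bounded on $[0,1]$ and continuous at $x$. In particular, it does not use the Lipschitz condition of \cite{BCC,O}. Note also that $\E\hat f_{m,n}(x)=\int qg\to g(x)$ by \eqref{mom}. At a fixed horizon, the centering therefore cannot be replaced by $f(x)$ when $g(x)\ne f(x)$.
\end{rem}

The second result contains \cite[Theorem 2]{CFS}.

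\begin{theor}\label{risk}
Suppose that $(A1)$ and $(A3)$ hold. For all $m,n\ge1$,
\begin{equation}\label{r1}
\E\|\hat f_{m,n}-f\|\le m\tau\|f\|+\frac m{\sqrt n}+\frac1m\Big(\frac{\|f'\|}2+\frac{\|f''\|}8\Big).
\end{equation}
If moreover $b/\sigma\ge C>0$ on $[0,T]$, then
\begin{equation}\label{r2}
\E\|\hat f_{m,n}-f\|\le\frac{\lambda_Hm^4}{C^2T^{2-2H}}+\frac m{\sqrt n}+\frac1m\Big(\frac{\|f'\|}2+\frac{\|f''\|}8\Big)+\frac{\|f\|^2}{4m^2}.
\end{equation}
\end{theor}

The bound of \cite{CFS} is \eqref{r2} with the second term enlarged to $m^{3/2}n^{-1/2}$ and the last one to $O(m^{-1})$. The next example shows that the order $m^{-2}$ of our last term cannot be lowered.

\begin{ex}\label{vas} Fractional Vasicek model with uniform effects.\\
Take $a(x)=-\beta x$, $b=\sigma=C=1$ and $f=\mathbf 1_{[0,1]}$. By \eqref{w} and \eqref{J}, $J_2=1$ and $\tau^2=\lambda_HT^{2H-2}$. The probability $\Pp(\phi_1+e\in\mathcal B_0)$ equals $(1/m-e)_+$ for $e\ge0$ and is at most $1/m$ for $e<0$. Hence
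\[
\E\|\hat f_{m,n}-f\|\ge1-\E\hat f_{m,n}(0)\ge\E\min\{m(\varepsilon_1)_+,1\}.
\]
Choose $n=m^8$, and $T$ such that $\tau=1/(5m^3)$. As $m\to\infty$, the right-hand side is equivalent to $m^{-2}/(5\sqrt{2\pi})$. The first three terms of \eqref{r2} add up to only $m^{-2}/25+o(m^{-2})$, even with $m^{3/2}n^{-1/2}$ as the second term.
\end{ex}

\begin{rem}\label{gap}
Let $\tilde f_{m,n}$ be the estimator \eqref{est} computed from the true effects. The proof in \cite{CFS} goes through the inequality
\[
\E\|\hat f_{m,n}-\tilde f_{m,n}\|\le\frac{\lambda_Hm^4}{C^2T^{2-2H}},
\]
which is derived by treating points of different cells as being at least $1/m$ apart. This inequality fails in Example \ref{vas}, where $\E\tilde f_{m,n}(0)=1$. Theorem \ref{risk} shows that the final bound of \cite{CFS} is nevertheless true.
\end{rem}

\section{Conclusion and perspective}\label{conc}

Both theorems rest on two moments of the kernel, its $L^2$ norm, and the fact that the MLE is the true effect plus an independent Gaussian error. The diffusion enters only through Proposition \ref{mle}. Theorem \ref{clt} and the bound \eqref{r1} therefore hold in any other model whose first-stage estimates have this form. We have not tried to optimize the term $m/\sqrt n$, and it would be interesting to have an equally short proof of a sharp bound for the uniform fluctuation.

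\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{ker}}

\begin{enumerate}
\item The kernel $q$ is the density of $V=(S+U)/m$, where $S$ is binomial with parameters $(m-1,x)$ and $U$ is uniform on $[0,1]$ and independent of $S$. Put $v=x(1-x)\le\frac14$. The variable $m(V-x)=(S-\E S)+(U-x)$ has mean $\frac12-x$ and second moment
\[
(m-1)v+\Big(\frac13-v\Big)\le\frac{m-2}4+\frac13\le\frac m4 .
\]

\item For $x\in\{0,1\}$, one weight $p_k$ equals $1$ and so $A=m$. Let $x\in(0,1)$. Parseval's identity for $\sum_kp_ke^{ikt}=(1-x+xe^{it})^{m-1}$, followed by the substitution $t=u/\sqrt m$, gives
\[
\frac A{\sqrt m}=\frac1{2\pi}\int_{|u|\le\pi\sqrt m}\Big(1-4v\sin^2\frac u{2\sqrt m}\Big)^{m-1}du
\longrightarrow\frac1{2\pi}\int_\R e^{-vu^2}du=\psi(x).
\]
The convergence is dominated: since $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$, the integrand is at most $e^{-2vu^2/\pi^2}$ for $m\ge2$. \qed
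\end{enumerate}

\subsection{Proof of Proposition \ref{mle}}

\begin{enumerate}
\item By \eqref{sde} and \eqref{J}, $dZ^j=(J_1^j+\phi_jJ_2)\,dw^H+dM^{H,j}$. Thus \eqref{phihat} reads $\hat\phi_{j,T}=\phi_j+\varepsilon_j$ with $\varepsilon_j=\tau^2\int_0^TJ_2\,dM^{H,j}$. As $J_2$ is deterministic, $\varepsilon_j$ depends only on $W^{H,j}$ and has law $\mathcal N(0,\tau^2)$ (see the Appendix). So $g$ is the convolution of $f$ with a Gaussian density, and is positive, bounded and continuous.

\item By \eqref{w}, \eqref{J} and the Cauchy--Schwarz inequality,
\[
Cw_T^H\le\int_0^Tk_H(T,s)\frac{b(s)}{\sigma(s)}\,ds=\int_0^TJ_2\,dw^H\le\frac{\sqrt{w_T^H}}{\tau}.
\]
Hence $\tau^2\le1/(C^2w_T^H)$, which is the claim. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{clt}}

Fix any $x\in[0,1]$. By the second part of Proposition \ref{ker}, both assertions amount to
\begin{equation}\label{one}
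\sqrt{\frac nA}\,\big[\hat f_{m,n}(x)-\E\hat f_{m,n}(x)\big]\law\mathcal N\big(0,g(x)\big).
\end{equation}
The left-hand side is the sum of the $n$ centered i.i.d.\ variables $\eta_j=\big(q(\hat\phi_{j,T})-\int qg\big)/\sqrt{nA}$, and $|\eta_j|\le\sqrt{m/n}$ by \eqref{triv}.

The probability density $q^2/A$ converges weakly to the point mass at $x$, because $q\le m$ and \eqref{mom} give
\[
\int_0^1(y-x)^2\,\frac{q(y)^2}A\,dy\le\frac mA\cdot\frac1{4m}=\frac1{4A}\longrightarrow0 .
\]
Since $g$ is bounded and continuous, and $0\le\int qg\le\|g\|$, it follows that
\[
n\,\E\eta_1^2=\int_0^1\frac{q^2}A\,g-\frac1A\Big(\int_0^1qg\Big)^2\longrightarrow g(x).
\]
For fixed $t\in\R$, the inequality $|e^{iu}-1-iu+u^2/2|\le|u|^3/6$ and the bound $|\eta_1|\le\sqrt{m/n}\to0$ now yield
\[
\big(\E e^{it\eta_1}\big)^n=\Big(1-\frac{t^2g(x)+o(1)}{2n}\Big)^n\longrightarrow e^{-t^2g(x)/2}.
\]
L\'evy's continuity theorem gives \eqref{one}. \qed

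\begin{rem}
For $x\in(0,1)$, the same proof gives the wider range $m=o(n^2)$, known for direct observations from \cite[Theorem 8]{O}. Indeed, Fourier inversion and the sine inequality used above show that
\[
p_k\le\frac1{2\pi}\int_{-\pi}^{\pi}|1-x+xe^{it}|^{m-1}dt\le\frac1{2\pi}\int_\R e^{-2v(m-1)t^2/\pi^2}dt=O(m^{-1/2}).
\]
Hence $|\eta_1|=O(m^{1/4}n^{-1/2})$, and nothing else changes.
\end{rem}

\subsection{Proof of Theorem \ref{risk}}

Put $\pi_k=\Pp(\phi_1\in\mathcal B_k)$, so that $\int qf=m\sum_k\pi_kp_k$. The weights $p_k$ are nonnegative with sum $1$, and so \eqref{est} gives
\begin{equation}\label{split}
\|\hat f_{m,n}-f\|\le m\max_k|\E\hat\pi_k-\pi_k|+m\max_k|\hat\pi_k-\E\hat\pi_k|+\sup_{x\in[0,1]}\Big|\int_0^1qf-f(x)\Big| .
\end{equation}

\paragraph{The first-stage term.} Write $\mathcal B_k=(s,t]$. For $e\in\R$,
\[
\Pp(\phi_1+e\in\mathcal B_k)-\pi_k=\big[F(t-e)-F(t)\big]-\big[F(s-e)-F(s)\big].
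\]
The two brackets have the same sign and modulus at most $\|f\|\,|e|$, so their difference has modulus at most $\|f\|\,|e|$. Integrating against the law of $\varepsilon_1$, which is independent of $\phi_1$, we get
\[
|\E\hat\pi_k-\pi_k|\le\|f\|\,\E|\varepsilon_1|\le\tau\|f\|.
\]

\paragraph{The variance term.} Each $n\hat\pi_k$ is binomial and the cells are disjoint. Therefore
\[
\Big(\E\max_k|\hat\pi_k-\E\hat\pi_k|\Big)^2\le\sum_k\Var\hat\pi_k\le\frac1n\sum_k\E\hat\pi_k\le\frac1n .
\]

\paragraph{The bias term.} Integrate $|f(y)-f(x)-f'(x)(y-x)|\le\frac12\|f''\|(y-x)^2$ against $q$. For $m\ge2$, \eqref{mom} gives
\[
\Big|\int_0^1qf-f(x)\Big|\le\frac{\|f'\|}{2m}+\frac{\|f''\|}{8m}.
\]
This also holds for $m=1$, where the left-hand side is at most $\|f'\|\int_0^1|y-x|\,dy\le\|f'\|/2$.

\medskip
Taking expectations in \eqref{split} proves \eqref{r1}. The bound \eqref{r2} follows from $m\tau\|f\|\le m^4\tau^2+\|f\|^2/(4m^2)$ and the second part of Proposition \ref{mle}. \qed

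\section*{Appendix}

The only fact about fBm used above is the following one, which is already needed to define the estimator \eqref{phihat}. We state it with the normalization of \cite{KL}.

\begin{theor}[Norros, Valkeila and Virtamo \cite{NVV}]
Let $W^H$ be a fBm of index $H\in(\frac12,1)$. Then $M^H_t=\int_0^tk_H(t,s)\,dW^H_s$ is a continuous centered Gaussian martingale with $\langle M^H\rangle_t=w_t^H$.
\end{theor}

In particular, for a deterministic $h\in L^2([0,T],dw^H)$, the Wiener integral $\int_0^Th\,dM^H$ has law $\mathcal N\big(0,\int_0^Th^2\,dw^H\big)$.

\end{document}
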